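\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\uu}{{\bf u}}

\begin{document}

\title{Exactly Critical Motions of a Noiseless, Globally Coupled Anti-Hebbian Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anti-Hebbian synapses have been proposed as a way of bringing all
modes of a network to the edge of instability. In the model of
Magnasco, Piro and Cecchi the eigenvalues of the connectivity are
seen to hover about the imaginary axis. Here we ask whether they can
ever stay {\sl on} it, and settle the question for the linear,
noiseless, globally coupled model with any number $N\ge2$ of neurons.
For given antisymmetric couplings there is at most one such motion,
up to phases. It is an explicit rigid rotation, stable but not
attracting, and it exists precisely when a certain polynomial has
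only real zeros. At learning rate $\alpha$ and root-mean-square
natural frequency $\sigma$, a critical network has at most
$1+4\sigma^2/\alpha$ neurons. This bound is sharp, and beyond it we
find the least possible mean-square distance of the spectrum from the
axis. For Gaussian antisymmetric couplings and $N\to\infty$ the
threshold lies at $\alpha\sim\sigma^2N^{-8/3}$, where we compute the
limiting probability that a critical motion exists.
\end{abstract}

\maketitle

A feedback loop can hold one mode of a dynamical system at a
bifurcation. Such loops have been proposed for hair cells
\cite{Camalet}, and for simple integrators and oscillators they can
be proved to converge \cite{Moreau}. Holding {\em every} mode of a
network at a bifurcation is a harder task. Magnasco, Piro and Cecchi
\cite{MPC} proposed that an anti-Hebbian rule performs it, and found
that the eigenvalues of their model gather near the imaginary axis
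and keep oscillating across it. Rigorous results are available for
related networks whose synapses also decay
\cite{Kozachkov,Lipshutz}, but these concern contraction or
convergence to equilibria. The model of Ref.~\cite{MPC} has no
equilibrium once it contains two neurons. Its critical fixed point
belongs to an averaged equation, which leaves open whether the
network itself has a critical state.

We determine all motions of the noiseless model that keep the
instantaneous spectrum on the imaginary axis, a question that does
not seem to have been raised before. Such motions exist, and in them
the synapses keep changing while the eigenvalues stand still. The
averaged equation offers a critical state for every network size and
every choice of antisymmetric couplings. The actual dynamics imposes
a sharp limit on the size, and also requires the natural frequencies
to be sufficiently separated.

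We first recall the model. The activities $\x\in\mathbb R^N$,
$N\ge2$, and the real connectivity matrix $A$ obey
\begin{equation}\label{model}
\dot\x=A\x,\qquad \dot A=\alpha(I-\x\x^\top),\qquad\alpha>0 .
\end{equation}
Throughout, all entries of $A$ are plastic, and there is no input,
noise or saturation. We do not assume that $\alpha$ is small. Write
$A=\Omega+S$, with $\Omega$ antisymmetric and $S$ symmetric. As noted
in Ref.~\cite{MPC}, $\Omega$ is constant. Its eigenvalues are
$i\nu_j$, and we call $\nu_1\le\dots\le\nu_N$ the natural
frequencies; they satisfy $\nu_{N+1-j}=-\nu_j$. We measure the
distance of a solution from criticality by
\begin{equation}\label{Gamma}
\Gamma=\liminf_{T\to\infty}\frac1T\int_0^T
\frac1N\sum_j\big(\Re\lambda_j(t)\big)^2\,dt ,
\end{equation}
where the $\lambda_j(t)$ are the eigenvalues of $A(t)$.

A special solution can be written down at once. Let
$\omega_1<\dots<\omega_N$ solve
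\begin{equation}\label{omega}
\omega_j-\alpha F_j(\omega)=\nu_j,\qquad
F_j(\omega)=\sum_{k\ne j}\frac1{\omega_j-\omega_k}.
\end{equation}
This is an electrostatic problem of Stieltjes' type \cite{Szego}, in
which repelling charges are tied by springs to the points $\nu_j$.
Its energy
$\sum_j(\omega_j-\nu_j)^2/2\alpha-\sum_{j<k}\log(\omega_k-\omega_j)$
is strictly convex, and diverges at collisions and at infinity. So
there is exactly one increasing solution, and
$\omega_{N+1-j}=-\omega_j$. Take any orthonormal basis of
$\mathbb C^N$ with $\Omega\uu_j=i\nu_j\uu_j$ and
$\uu_{N+1-j}=\overline{\uu}_j$, and set
\begin{equation}\label{ground}
\begin{split}
\x(t)&=\sum_j e^{i\omega_jt}\,\uu_j,\\
A(t)&=\Omega+i\alpha\sum_{j\ne k}
\frac{e^{i(\omega_j-\omega_k)t}}{\omega_j-\omega_k}\,\uu_j\uu_k^\dagger .
\end{split}
\end{equation}
Both are real, and substitution shows that they solve
Eq.~(\ref{model}). We call these solutions {\em ground states}. In
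the basis $\uu_j$, the matrix $A(0)$ has the form of a
Calogero--Moser Lax matrix \cite{Moser,KKS}. Its eigenvalues, which
are those of $A(t)$ for all $t$, turn out to be $i$ times the zeros
of
\begin{equation}\label{q}
q(z)=e^{(\alpha/2)\partial_z^2}\prod_j(z-\omega_j).
\end{equation}
Our main result is that there is no other way to be critical, even
briefly or in the long-time average. All proofs are in the Appendix.

\medskip\noindent{\bf Theorem 1.} {\em For a solution of
Eq.~(\ref{model}) the following are equivalent:

(a) all eigenvalues of $A(t)$ lie on the imaginary axis throughout
some open interval of time;

(b) $\Gamma=0$;

(c) the solution is a ground state, and all zeros of $q$ are real.

Moreover, for fixed $\Omega$ and $\alpha$ the ground states form a
compact, Lyapunov stable set, from which every other solution stays a
positive distance away.}\medskip

We call such a solution a {\em critical motion}. The proof has three
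steps. First, keeping the spectrum on the axis forces the network to
rotate rigidly. A rigid rotation has the form (\ref{ground}), except
that the $\nu_j$ may be attached to the charges in any order.
Second, an inequality for zeros of polynomials shows that a rigid
rotation with imaginary spectrum satisfies
\begin{equation}\label{order}
\nu_{j+1}-\nu_j\ge\tfrac12(\omega_{j+1}-\omega_j)>0 ,
\end{equation}
which excludes every order but one. In particular the natural
frequencies are distinct, so the only freedom in a critical motion is
in the phases of the $\uu_j$. Third, the ground states are exactly
the minimizers of the conserved quantity
\begin{equation}\label{E}
E=\frac{|\x|^2}2+\frac{\tr S^2}{2\alpha}-\log|\det K| ,
\end{equation}
where $K$ has columns $\x,A\x,\dots,A^{N-1}\x$.

Two neurons already show how criticality can fail. With natural
frequencies $\pm\nu$, Eq.~(\ref{omega}) gives frequencies $\pm w$
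with $w-\alpha/2w=\nu$, and $q=z^2-w^2+\alpha$. A critical motion
exists if and only if $\alpha\le4\nu^2$. At that value the two
eigenvalues collide, and for larger $\alpha$ they are real. This
takes fast learning. In a large network, however, slow learning is
enough. Let $\sigma^2=N^{-1}\sum_j\nu_j^2$, so that $1/\sigma$ is the
neuronal timescale.

\medskip\noindent{\bf Theorem 2.} {\em The minimum of $\Gamma$ over
all solutions of Eq.~(\ref{model}) with given $N$, $\alpha$ and
$\sigma$ is $\max(0,d^2-\sigma^2)$, where
\begin{equation}\label{d}
d=\tfrac12\Big(\sqrt{\sigma^2+2\alpha(N-1)}-\sigma\Big).
\end{equation}
It is attained by the ground states whose natural frequencies are
proportional to the zeros of the $N$th Hermite polynomial. In
particular, some $\Omega$ with the given $\sigma$ admits a critical
motion if and only if
\begin{equation}\label{capacity}
N\le1+4\sigma^2/\alpha .
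\end{equation}}

The obstruction is thus quantitative. At fixed $\alpha$ and $\sigma$
the least possible $\Gamma$ grows like $\alpha N/2$, so a
sufficiently large network cannot stay even near the axis, whatever
its initial condition. When equality holds in Eq.~(\ref{capacity}),
the optimal network has $q=z^N$, and all its eigenvalues meet at the
origin.

Hermite zeros are very regularly spaced. For other spectra the
limit can be set by a single pair of nearby frequencies. Let
$$\delta=\min_j(\nu_{j+1}-\nu_j),\qquad
\Delta=\min_j(\nu_{j+2}-\nu_j),$$
with $\Delta=\infty$ for $N=2$.

\medskip\noindent{\bf Theorem 3.} {\em A critical motion exists if
$\alpha\le\delta^2/4$, and none exists if $\delta=0$. If
$0<7\delta\le\Delta$ and $\epsilon=20\delta^2/\Delta^2$, then one
exists for all $\alpha\le\delta^2/(1+\epsilon)^2$, and none exists
for any $\alpha>\delta^2/(1-\epsilon)$.}\medskip

The constants do not depend on $N$. In a large random network the
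smallest gap is isolated, so Theorem 3 locates the threshold
asymptotically.

\medskip\noindent{\bf Theorem 4.} {\em Let the entries of $\Omega$
above the diagonal be independent centered Gaussians of variance
$1/N$, so that $\sigma\to1$. If $N\to\infty$ and
$\alpha N^{8/3}\to\mu\in[0,\infty]$, the probability that a critical
motion exists tends to
\begin{equation}\label{law}
\exp\Big(-\frac{16\,\mu^{3/2}}{135\,\pi^2}\Big).
\end{equation}}

For illustration, take $\sigma=1$ and the rate $\alpha=10^{-3}$ used
in Ref.~\cite{MPC}. Well-chosen couplings then allow 4001 critical
neurons and no more. For random couplings, the limiting expression
(\ref{law}) falls to one half near $N=37$.

These results bear on two proposals of Ref.~\cite{MPC}. The first is
that dynamical criticality is accompanied by bursts of activity. In a
critical motion $|\x|^2=N$ at all times, and every component along
the $\uu_j$ has constant amplitude. Bursts therefore belong to the
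other solutions, and Theorem 1 shows that their eigenvalues never
settle onto the axis, as was observed there. The second proposal is
to store memories in $\Omega$ while $S$ maintains criticality. The
eigenvectors of $\Omega$ are indeed free for this purpose, since they
do not enter Eq.~(\ref{q}). Its eigenvalues are constrained: a
learning rule that makes two natural frequencies coincide destroys
the critical motion, however small $\alpha$ is.

We have classified the exactly critical motions of
Eq.~(\ref{model}), found the largest network that can sustain one,
and computed the threshold for Gaussian couplings. Theorems 3 and 4
concern exact criticality only, and leave room for small positive
$\Gamma$ beyond their thresholds. Our proofs use the rotational
symmetry of the globally coupled model and the absence of noise, and
make no statement about the noisy or locally coupled networks also
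considered in Ref.~\cite{MPC}.

\appendix
\section*{Appendix (Supplementary Materials)}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the
Frobenius norm and inner product, and $P_s=e^{(s/2)\partial_z^2}$ for
the heat operator on polynomials. The matrix $\Omega$ is fixed.

\medskip{\em The energy and a moving frame.}
Let $E_0$ be the sum of the first two terms of Eq.~(\ref{E}). Then
$\dot E_0=\tr S$, so $|\dot E_0|\le\sqrt{2\alpha NE_0}$ and solutions
exist for all time. They are analytic in $t$. Put
$$\y_k=A^k\x,\qquad m_{jk}=\y_j\cdot\y_k,\qquad\tau_k=\tr A^k .$$
Differentiating $A^k$ factor by factor gives
\begin{align}
\dot\y_k&=\y_{k+1}+\alpha k\,\y_{k-1}
-\alpha\sum_{l=0}^{k-1}m_{0,k-1-l}\,\y_l,\label{ydot}\\
\dot\tau_k&=\alpha k\,(\tau_{k-1}-m_{0,k-1}).\label{taudot}
\end{align}
Hence $\dot K=AK+KU$ with $U$ strictly upper triangular, and
$(\det K)^{\textstyle\cdot}=\tr S\,\det K$. So $\det K$ vanishes
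always or never.

Suppose that it vanishes. The $\y_k(0)$ then span a proper subspace
$V$, invariant under $A(0)$. The linear conditions $\x\in V$,
$AV\subset V$ are preserved by Eq.~(\ref{model}), and the map induced
by $A$ on $\mathbb R^N/V$ has derivative $\alpha I$. Thus $A(t)$ has
an eigenvalue $\lambda+\alpha t$, statement (a) fails, and
$\Gamma=\infty$.

From now on $\det K\ne0$. Then $E$ is conserved. Since $\det K$ is a
polynomial in $(S,\x)$, the sublevel sets of $E$ are compact, and the
solution is bounded. (For one neuron, $E$ is a first integral of the
kind known for averaged Nos\'e--Hoover equations \cite{Legoll}.)

We use the factorization familiar from the Toda flow \cite{Symes}.
Write $K=QR$, with $Q$ orthogonal and $R$ upper triangular with
positive diagonal. The matrix $H=Q^\top AQ$ vanishes below its first
subdiagonal. Put $a_k=H_{kk}$, $b_0=|\x|=R_{11}$ and
$b_k=H_{k+1,k}=R_{k+1,k+1}/R_{kk}$. Let $W$ be the antisymmetric
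tridiagonal matrix with $W_{k+1,k}=b_k$, and let
$$\tilde\Omega=Q^\top\Omega Q,\qquad X=W-\tilde\Omega .$$
The symmetric matrix $Q^\top SQ=H-\tilde\Omega$ has diagonal $a$ and
agrees with $X$ below the diagonal, and $\x=b_0Q{\bf e}_1$.
Conversely, these rules assign a state with frame $Q$ to every
$(Q,a,b)\in O(N)\times\mathbb R^N\times(0,\infty)^N$. In these
coordinates $\tr S^2=|a|^2+\|X\|^2$ and
\begin{equation}\label{Eframe}
E=\frac{b_0^2}2+\frac{|a|^2+\|X\|^2}{2\alpha}
-\sum_{k=0}^{N-1}(N-k)\log b_k .
\end{equation}
The equation for $K$ reads $Q^\top\dot Q+\dot RR^{-1}=H+RUR^{-1}$.
Its strictly lower part gives $Q^\top\dot Q=W$, and its diagonal
gives $\dot R_{kk}=a_kR_{kk}$. Therefore
$\dot H=[H,W]+\alpha(I-b_0^2{\bf e}_1{\bf e}_1^\top)$. Taking the
diagonal, we obtain the closed system
\begin{equation}\label{toda}
\begin{gathered}
\dot Q=QW,\qquad \dot b_k=(a_{k+1}-a_k)\,b_k,\\
\dot a_k=\alpha+f_k-f_{k-1},
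\end{gathered}
\end{equation}
where $a_0=0$, $f_0=\alpha b_0^2$, $f_N=0$, and
$f_k=2b_kX_{k+1,k}$ for $0<k<N$.

\medskip{\em An imaginary spectrum forces a rigid rotation.}
Call a solution rigid if $\x(t)=e^{tG}\x(0)$ and
$A(t)=e^{tG}A(0)e^{-tG}$ for a real antisymmetric $G$. Assume (a) on
an interval $J$. There the traces of odd powers of $A$ are both real
and imaginary, so they vanish. Equation (\ref{taudot}) then gives
\begin{equation}\label{even}
m_{0,2l}=\tau_{2l}\qquad(l\ge0).
\end{equation}
Give $m_{jk}$ the weight $j+k$. We claim that on $J$ all $m_{jk}$ are
constant, and that those of odd weight vanish. For weight zero,
$m_{00}=\tau_0=N$. Assume the claim up to weight $n$. For $j+k=n$,
Eq.~(\ref{ydot}) gives
\begin{equation}\label{step}
0=\dot m_{jk}=m_{j+1,k}+m_{j,k+1}+r_{jk}.
\end{equation}
Here $r_{jk}$ is a polynomial in the $m$'s, each monomial of which
has total weight $n-1$. In particular $r_{jk}$ is constant.

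If $n=2l$, each monomial has a factor of odd weight, so $r_{jk}=0$.
Consecutive $m$'s of weight $n+1$ are then opposite. The middle two,
$m_{l+1,l}$ and $m_{l,l+1}$, are also equal, so all of them vanish.
If $n$ is odd, Eqs.~(\ref{even}) and (\ref{taudot}) give
$$\dot m_{0,n+1}=\dot\tau_{n+1}=\alpha(n+1)(\tau_n-m_{0,n})=0 .$$
By Eq.~(\ref{step}), all the other $m$'s of weight $n+1$ are then
constant too. This proves the claim.

It follows that $K^\top K=R^\top R$ and $K^\top AK=R^\top HR$ are
constant on $J$, and hence so are $R$, $H$ and $W$. Since
$\dot Q=QW$, the solution is rigid on $J$ with $G=QWQ^\top$. By
analyticity it is rigid for all time.

\medskip{\em Rigid rotations and their spectra.}
For a rigid solution, at $t=0$,
$$G\x=A\x,\qquad[G,A]=\alpha(I-\x\x^\top).$$
The second relation is the rank-one condition of Kazhdan, Kostant and
Sternberg \cite{KKS}, and we solve it in their way. Its antisymmetric
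part is $[G,\Omega]=0$. Choose an orthonormal basis with
$G\uu_j=i\omega'_j\uu_j$ and $\Omega\uu_j=i\nu'_j\uu_j$, where $\nu'$
is a rearrangement of $\nu$. In this basis
$$i(\omega'_j-\omega'_k)S_{jk}=\alpha(\delta_{jk}-x_j\bar x_k).$$
The diagonal gives $|x_j|=1$, and the other entries then show that
the $\omega'_j$ are distinct. Order them increasingly and choose
phases so that $x_j=1$. Then $\uu_j$ is the projection of the real
vector $\x$ on an eigenspace of $G$, so
$\uu_{N+1-j}=\overline\uu_j$. Also
$S_{jk}=i\alpha/(\omega'_j-\omega'_k)$ for $j\ne k$. The real and
imaginary parts of $G\x=A\x$ give
$$S_{jj}=0,\qquad\omega'_j-\alpha F_j(\omega')=\nu'_j .$$
Thus the solution has the form (\ref{ground}) with $\omega',\nu'$ in
place of $\omega,\nu$. It is a ground state if $\nu'$ is
nondecreasing.

The link between such matrices and the heat flow is classical
\cite{Calogero,Wilson}; here is the computation we need. Let $iM$ be
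the matrix of $A(0)$ in this basis, $p=\prod_j(z-\omega'_j)$ and
$\ell_k=p/(z-\omega'_k)$. Evaluation at the zeros of $p$ shows that
$$\partial_z\ell_k=F_k(\omega')\,\ell_k
+\sum_{j\ne k}\frac{\ell_j}{\omega'_j-\omega'_k},$$
while $z\ell_k=\omega'_k\ell_k+p$. So $M^\top$ is the matrix, in the
basis $\ell_k$, of the map
$$f\mapsto zf-\alpha\,\partial_zf-c(f)\,p$$
on polynomials of degree less than $N$, where $c(f)$ is the
coefficient of $z^{N-1}$. Now $P_\alpha(z-\alpha\partial_z)=zP_\alpha$
and $c(P_\alpha f)=c(f)$. Hence $P_\alpha$ conjugates this map to
$f\mapsto zf-c(f)P_\alpha p$, whose matrix is the companion matrix of
$P_\alpha p$. Therefore
\begin{equation}\label{char}
\det(z-M)=P_\alpha p .
\end{equation}
For a ground state this is $q$. So (c) implies (a) and (b).

\medskip{\em Only one order can be critical.}
We begin with a form of the known principle that repulsion does not
shrink the smallest gap (see \cite{GSS}). Let $w_1<\dots<w_N$ and
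$1\le n<N$. Then
\begin{equation}\label{mesh}
F_{j+n}(w)\ge F_j(w)\quad\mbox{if $j$ minimizes }w_{j+n}-w_j .
\end{equation}
Indeed, for $k\le N-n$ with $k\ne j$ we have
$w_{j+n}-w_{k+n}\le w_j-w_k$. The two sides have the same sign, so
their reciprocals are in the opposite order. The terms of $F_{j+n}$
not paired in this way are positive, and those of $F_j$ are negative.

Now suppose that $P_\alpha p$ has only real zeros, and for the moment
that they are simple. As long as they stay simple, the zeros $w(s)$
of $P_{\alpha-s}p$ obey $dw/ds=F(w)$, by implicit differentiation
\cite{CSV}. By Eq.~(\ref{mesh}) their smallest gap does not decrease,
so they remain real and simple up to $w(\alpha)=\omega'$.

Let $c_{jk}=(w_j-w_k)^{-2}$ and
$(Lv)_j=\sum_{k\ne j}c_{jk}(v_j-v_k)$. Then $F(w)=Lw$, and the
Jacobian of $F$ is $-L$. Consequently
$$v=w-2sF(w)\quad\mbox{satisfies}\quad dv/ds=-Lv .$$
The differences $\xi_j=v_{j+1}-v_j$ obey a linear system
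$d\xi/ds=B\xi$, whose off-diagonal coefficients are
$$B_{jl}=\begin{cases}
\sum_{k>l}(c_{j+1,k}-c_{jk}),&l>j,\\[2pt]
\sum_{k\le l}(c_{jk}-c_{j+1,k}),&l<j.
\end{cases}$$
These are nonnegative, because $c_{jk}$ decreases with distance. Such
a system preserves $\xi\ge0$, and $v(0)=w(0)$ is increasing. Hence
$$v(\alpha)=\omega'-2\alpha F(\omega')=2\nu'-\omega'$$
is nondecreasing in $j$. If $P_\alpha p$ has multiple real zeros, we
approximate it by polynomials with simple real zeros. The conclusion
passes to the limit because the zeros of $p$ are simple. (In words,
each gap divided by $\sqrt s$ is nonincreasing. For the continuum
version of this flow see Biane \cite{Biane}.)

Thus $\nu'$ is strictly increasing, so $\nu'=\nu$ and
$\omega'=\omega$. This proves Eq.~(\ref{order}), and shows that (a)
implies (c).

\medskip{\em End of the proof of Theorem 1.}
The function $E$ attains its minimum. At a minimizer, variation of
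$a$ and $b$ in Eq.~(\ref{Eframe}) gives $a=0$ and
$f_k=\alpha(N-k)$, and variation of $Q$ gives $[W,\tilde\Omega]=0$.
Then $(Qe^{tW},0,b)$ solves Eq.~(\ref{toda}). So the solution through
the minimizer is rigid with $G=QWQ^\top$, and
$\|X\|^2=\sum_j(\omega'_j-\nu'_j)^2$.

Any two orthonormal bases with $\uu_{N+1-j}=\overline\uu_j$ differ by
a real orthogonal map. We can therefore change $Q$, keeping $a$ and
$b$, so as to align the ordered eigenbases of $W$ and $\Omega$. This
gives $\|X\|^2=\sum_j(\omega'_j-\nu_j)^2$. As $\omega'$ is strictly
increasing, the rearrangement inequality makes this strictly smaller
unless $\nu'=\nu$. So every minimizer is a ground state. Any two
ground states differ by a real orthogonal map commuting with
$\Omega$, and such maps preserve $E$. Hence the ground states are
exactly the minimizers.

The sets $\{E\le\min E+\eta\}$ are compact invariant neighborhoods
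that shrink to the set of ground states as $\eta\downarrow0$. This
proves stability. Any other solution lies in a higher level set of
$E$, or in $\{\det K=0\}$. Each of these is closed and disjoint from
the compact set of ground states, and so at a positive distance from
it.

Finally, assume (b). There are times $t_n$ for which the integral of
$\sum_j(\Re\lambda_j)^2$ over $[t_n,t_n+1]$ tends to zero. The states
at these times have a limit point with the same value of $E$. By
continuity of the flow and of the spectrum, the solution through that
point satisfies (a), and hence (c). So $q$ has only real zeros, and
the original solution has minimal $E$. Thus (b) implies (c).
\hfill$\square$

\medskip{\em Proof of Theorem 2.}
By Eq.~(\ref{toda}), the derivative of $\sum_{l>k}a_l$ is
$\alpha(N-k)-f_k$. Since $a$ is bounded, the time average of $f_k$
tends to $\alpha(N-k)$. On the other hand,
$$\sum_{k=1}^{N-1}f_k=\langle W,X\rangle
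\le\|X\|^2+\sqrt N\sigma\|X\| ,$$
because $W=X+\tilde\Omega$ and $\|\tilde\Omega\|^2=N\sigma^2$. Let
$d_T^2$ be the average of $\|X\|^2/N$ over $[0,T]$. Averaging and
using the Cauchy--Schwarz inequality, we get
$$d_T^2+\sigma d_T\ge\alpha(N-1)/2-o(1).$$
The number $d$ is the positive root of
$d^2+\sigma d=\alpha(N-1)/2$, so $\liminf d_T\ge d$. At every time,
$$\sum_j(\Re\lambda_j)^2\ge\tr A^2=\tr S^2-N\sigma^2
\ge\|X\|^2-N\sigma^2 .$$
Hence $\Gamma\ge d^2-\sigma^2$.

For equality, let $\zeta_j$ be the zeros of the Hermite polynomial
$P_{-1}z^N$. Its differential equation gives $F_j(\zeta)=\zeta_j/2$,
whence $\sum_j\zeta_j^2=2\sum_j\zeta_jF_j(\zeta)=N(N-1)$. Take
$\nu=c\zeta$ with $c=\sigma/\sqrt{N-1}$. Equation (\ref{omega}) is
solved by $\omega=r\zeta$, where $r>c$ and $r(r-c)=\alpha/2$. Thus
$d=(r-c)\sqrt{N-1}$. Moreover $q=P_{\alpha-r^2}z^N$, with zeros
$\sqrt{r^2-\alpha}\,\zeta_j$. The ground states therefore have
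$\Gamma=(N-1)\max(0,\alpha-r^2)$, and
$$d^2-\sigma^2=(N-1)(r^2-2rc)=(N-1)(\alpha-r^2).$$
Lastly, $d\le\sigma$ is equivalent to Eq.~(\ref{capacity}).
\hfill$\square$

\medskip{\em Proof of Theorem 3.}
The case $\delta=0$ follows from Eq.~(\ref{order}). For the rest we
isolate one pair of zeros, as Csordas, Smith and Varga did for Lehmer
pairs \cite{CSV}. With $g_j=\omega_{j+1}-\omega_j$ we have
$F_{j+1}-F_j=2/g_j-g_j\theta_j$, where
$$\theta_j=\sum_{k\ne j,j+1}
\frac1{(\omega_{j+1}-\omega_k)(\omega_j-\omega_k)}\ge0 .$$
So Eq.~(\ref{omega}) gives
\begin{equation}\label{gap}
\nu_{j+1}-\nu_j=g_j-2\alpha/g_j+\alpha g_j\theta_j .
\end{equation}
While they are real and simple, the zeros of $P_sp$ obey
$dw/ds=-F(w)$. By the same identity, the square of each of their gaps
has derivative at least $-4$. Thus, if all $g_j\ge2\sqrt\alpha$, no
collision occurs before $s=\alpha$, and $q$ has only real zeros. By
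Eqs.~(\ref{omega}) and (\ref{mesh}), for all $j$,
$$g_j\ge\delta,\qquad\omega_{j+2}-\omega_j\ge\Delta .$$
This proves existence for $\alpha\le\delta^2/4$.

Now let $0<7\delta\le\Delta$, and consider any $j$ with
$g_j\le2\delta$. For the $l$th zero on either side of the pair, put
$n=\lceil l/2\rceil$. Its distance from the farther member of the
pair is at least $n\Delta$, and from the nearer at least
$n\Delta-2\delta\ge5n\Delta/7$. Each $n$ occurs at most four times,
so
\begin{equation}\label{theta}
\theta_j\le4\cdot\frac75\cdot\frac{\pi^2}{6\Delta^2}
\le\frac{\epsilon}{2\delta^2}.
\end{equation}

Suppose that $\sqrt\alpha(1+\epsilon)\le\delta$. If some
$g_j<2\sqrt\alpha$, then Eqs.~(\ref{gap}) and (\ref{theta}) give
$$\delta<\sqrt\alpha+2\alpha^{3/2}\theta_j\le\sqrt\alpha(1+\epsilon),$$
a contradiction. So all $g_j\ge2\sqrt\alpha$, and a critical motion
exists.

Conversely, suppose that one exists, and choose $j$ with
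$\nu_{j+1}-\nu_j=\delta$. Equation (\ref{order}) gives
$g_j\le2\delta$. The right side of Eq.~(\ref{gap}) is thus at least
$g_j/2$, which rearranges to
$$1/\alpha\ge4/g_j^2-2\theta_j\ge(1-\epsilon)/\delta^2 .$$
This is the last assertion.\hfill$\square$

\medskip{\em Proof of Theorem 4.}
We apply to the antisymmetric ensemble the factorial-moment approach
to small gaps of Ben Arous and Bourgade \cite{BAB}, which builds on
Soshnikov \cite{Soshnikov}. Let $\psi_k$ be the orthonormal Hermite
functions for the weight $e^{-z^2/2}$. Let $\phi(z)$ be the vector
with components $\sqrt2N^{1/4}\psi_k(\sqrt Nz)$, for $0\le k<N$ and
$k\equiv N$ mod 2. We use two classical facts.

First, the $n$-point correlation function of the positive $\nu_j$ is
the Gram determinant of $\phi(z_1),\dots,\phi(z_n)$
\cite[Ch.~13]{Mehta}. Second, let $\rho(z)=\sqrt{4-z^2}/2\pi$. For
fixed $z,z'\in(0,2)$ and real $s,s'$,
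\begin{multline}\label{sine}
N^{-1}\phi(z+s/N)\cdot\phi(z'+s'/N)\\
\longrightarrow
\begin{cases}
\dfrac{\sin\pi\rho(z)(s-s')}{\pi(s-s')},&z=z',\\[6pt]
0,&z\ne z'.
\end{cases}
\end{multline}
This is the bulk asymptotics of the kernel $\mathcal K$ of the
Gaussian unitary ensemble, given by the Christoffel--Darboux and
Plancherel--Rotach formulas \cite{Mehta,Szego}, since
$\phi(z)\cdot\phi(z')=\mathcal K(z,z')+(-1)^N\mathcal K(z,-z')$.

We also need the uniform bounds
\begin{equation}\label{deriv}
|\phi^{(r)}(z)|^2\le C_rN^{2r+1}.
\end{equation}
Indeed, $2\psi_k'=\sqrt k\,\psi_{k-1}-\sqrt{k+1}\,\psi_{k+1}$. So any
unit vector $\psi$ in the span of $\psi_0,\dots,\psi_{N-1}$ satisfies
$|\psi^{(r)}(z)|^2\le\|\psi^{(r)}\|_2\|\psi^{(r+1)}\|_2
\le(N+r)^{r+1/2}$. Maximizing over $\psi$ and rescaling gives
Eq.~(\ref{deriv}). By the Arzel\`a--Ascoli theorem, the convergence
(\ref{sine}) is therefore locally uniform in $s,s'$, together with
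all derivatives.

Consider three points within distance $h$. Replacing their vectors by
divided differences bounds their Gram determinant by
$Ch^6N^8|\phi(z_1)|^2$. Since
$\int_0^\infty|\phi|^2=\lfloor N/2\rfloor$, the expected number of
such triples is $O(N^9h^8)$. The expected number of frequencies in
$(0,h)$ is $O(Nh)$. Both tend to zero for $h=N^{-5/4}$. So, with
probability tending to one, $\Delta\ge N^{-5/4}$, and every gap
smaller than $N^{-5/4}$ lies between two positive frequencies or
between their mirror images.

Now fix $\eta>0$, put $h=\eta N^{-4/3}$, and let $Y$ count the pairs
of positive frequencies within distance $h$. Its $n$th factorial
moment is the expected number of ordered $n$-tuples of distinct such
pairs. Tuples containing overlapping pairs contribute $o(1)$. To see
this, group the pairs into connected clusters. By Fischer's
inequality a Gram determinant is at most the product of those of the
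clusters. A cluster of two points contributes $O(N^4h^3)=O(1)$, and a
cluster of $l\ge3$ points contributes $O(N^9h^8(Nh)^{l-3})=o(1)$.

For disjoint pairs $(z_i,z_i+y_i)$, put $y_i=\eta_iN^{-4/3}$. Their
contribution is the integral of $\mathcal D\prod_i\eta_i^2$ over
$z_i>0$ and $0<\eta_i<\eta$, where $\mathcal D$ is the Gram
determinant of the $2n$ vectors
$$\frac{\phi(z_i)}{N^{1/2}},\qquad
\frac{\phi(z_i+y_i)-\phi(z_i)}{N^{3/2}y_i}.$$
For distinct $z_i\in(0,2)$, Eq.~(\ref{sine}) shows that their Gram
matrix tends to a diagonal matrix, with entries $\rho(z_i)$ and
$\pi^2\rho(z_i)^3/3$. Moreover
$\mathcal D\le C\prod_iN^{-1}|\phi(z_i)|^2$. The function
$N^{-1}|\phi|^2$ is bounded, and its integral over $(2,\infty)$ tends
to $\frac12-\int_0^2\rho=0$. By bounded convergence, the factorial
moment tends to $\kappa^n$, where
$$\kappa=\frac{\eta^3}3\cdot\frac{\pi^2}3\int_0^2\rho^4\,dz
=\frac{16\,\eta^3}{135\,\pi^2}.$$
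So $Y$ converges in law to a Poisson variable of mean $\kappa$, and
$\Pr(N^{4/3}\delta>\eta)\to e^{-\kappa}$.

In particular $\delta/\Delta\to0$ in probability, and so does
$\epsilon$. The limiting law of $N^{4/3}\delta$ is continuous and is
carried by $(0,\infty)$. By Theorem 3, the probability of a critical
motion therefore differs by $o(1)$ from $\Pr(\delta^2>\alpha)$, which
tends to the expression (\ref{law}).\hfill$\square$

\end{document}
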